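# A Short Convergence Proof for the Birge-Qi-Wei Variant of the Topkis-Veinott Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Qi and Wei showed that every accumulation point of their feasible direction method is a Fritz-John (FJ) point, provided that the data are continuously differentiable, the weights are bounded and bounded away from zero, and the matrices in the subproblems are bounded and uniformly positive definite. We give a short direct proof under the same assumptions. It rests on one inequality: if a trial step is rejected, then some gradient varies along that step by at least a fixed multiple of the length of the search direction. This inequality also shows that the line search terminates and, for globally Lipschitz gradients, that large weights give unit steps. For locally Lipschitz gradients, we derive both of their second-order theorems from one argument with a fixed multiplier, and recover the convergence of the entire sequence when an accumulation point satisfies their first second-order condition. No constraint qualification is used.

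**Key Words.** Feasible directions, Fritz-John point, global convergence, second-order conditions, unit step.

**AMS subject classification.** 65K10, 90C30.

## 1. Introduction

Let $f_0,\dots,f_m:\Re^n\to\Re$ be continuously differentiable. We study the problem

$$\min\{f_0(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid f_i(x)\le 0,\ i\in I\}\neq\emptyset, \tag{1.1}$$

where $I=\{1,\dots,m\}$. Write $I^0=I\cup\{0\}$ and $I(x)=\{i\in I\mid f_i(x)=0\}$. A point $x\in X$ is a *Fritz-John (FJ) point* if some nonzero $(\tau,u)\ge0$ in $\Re\times\Re^m$ satisfies

$$\tau\nabla f_0(x)+\sum_{i\in I}u_i\nabla f_i(x)=0,\qquad u_if_i(x)=0\quad(i\in I). \tag{1.2}$$

The set of these multipliers is denoted by $M(x)$.

Topkis and Veinott [16] obtain a feasible descent direction for (1.1) from a linear program. Pironneau and Polak [13] and Cawood and Kostreva [3] use subproblems with a quadratic term. Birge, Qi and Wei [2] allow both a variable matrix and variable weights in the subproblem. Their global convergence theorem [2, Theorem 3.1] states that, under (A1)-(A3) below, every accumulation point of the iterates is an FJ point. Our main purpose is to prove this theorem more simply.

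The proof in [2] is by contradiction. It bounds the solutions of the subproblems, extracts a nonzero limiting direction, treats the active and inactive constraints separately, and deduces a uniform lower bound on the step lengths. A second route, developed by Polak [14], introduces an optimality function, proves its continuity, and establishes a uniform decrease near each nonstationary point. Larson, Menickelly and Zebiane [8] recently followed a scheme of this kind for a trust-region version of the method. Li and Milz [9] estimate an FJ residual directly for a related method, but they assume Lipschitz gradients and replace the line search by a search over a regularization parameter.

The proof given here needs no limiting direction, no active set, no lower bound on the steps, no optimality function and no Lipschitz constant. The mean value theorem, applied to the last rejected step, bounds the length of the search direction by two quantities that visibly tend to zero; see (3.2). It then remains to pass to the limit in the optimality conditions of the subproblem.

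Examining the last rejected step is a classical device in unconstrained minimization [12, Section 14.2], [1, Proposition 1.2.1]. The idea that a rejected step reveals a different gradient also underlies the line search of Mifflin [10] for nonsmooth constrained problems. Our contribution is to put this device in the form of Lemma 2.1, which covers the objective and all the constraints at once, and to let that lemma carry the whole first-order analysis.

Section 2 contains the algorithm and the lemma, and Section 3 proves global convergence. In Section 4 we prove the second-order theorems of [2] and the convergence of the entire sequence. Section 5 treats unit steps. No result of [2] is used in the proofs. Beyond elementary calculus, we use the existence of Karush-Kuhn-Tucker (KKT) multipliers at a minimizer of a smooth function under linear constraints and, in Section 4, the theorems of Rademacher and Fubini.

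All vector norms are Euclidean, and $\operatorname{supp}(u)=\{i\mid u_i\ne0\}$.

## 2. The algorithm

The following is Algorithm 1 of [2].

**Algorithm 1**

*Initialization.* Fix $\sigma,\rho\in(0,1)$ and $x^1\in X$. Put $k=1$.

*Step 1.* Choose weights $c_i^k>0$ $(i\in I^0)$ and a symmetric positive definite matrix $H_k$. Find the solution $(d^k,v_k)$ of

$$\begin{array}{ll}\min & v+\frac12d^TH_kd\\[2pt] \text{s.t.} & \nabla f_0(x^k)^Td\le c_0^kv,\\[2pt] & f_i(x^k)+\nabla f_i(x^k)^Td\le c_i^kv,\quad i\in I.\end{array} \tag{2.1}$$

*Step 2.* Stop if $(d^k,v_k)=0$.

*Step 3.* Let $t_k$ be the first $s$ in the list $1,\rho,\rho^2,\dots$ for which

$$f_0(x^k+sd^k)-f_0(x^k)\le\sigma s\nabla f_0(x^k)^Td^k, \tag{2.2}$$

$$f_i(x^k+sd^k)\le0,\quad i\in I. \tag{2.3}$$

*Step 4.* Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and go to Step 1.

We call (2.2) *test $0$* and the $i$th inequality in (2.3) *test $i$*. By (2.3), all iterates belong to $X$.

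Eliminating $v$ from (2.1) leaves a strongly convex function of $d$, so the solution exists and is unique. The constraints are linear, so there are KKT multipliers $u_i^k\ge0$ $(i\in I^0)$, which satisfy in particular

$$\begin{cases}H_kd^k+\sum_{i\in I^0}u_i^k\nabla f_i(x^k)=0,\\[2pt] \sum_{i\in I^0}c_i^ku_i^k=1,\\[2pt] u_i^k\big(f_i(x^k)+\nabla f_i(x^k)^Td^k-c_i^kv_k\big)=0,\quad i\in I.\end{cases} \tag{2.4}$$

Since $f_i(x^k)\le0$ for $i\in I$, the pair $(\theta d^k,\theta v_k)$ is feasible in (2.1) for $0\le\theta\le1$. Its objective value is least at $\theta=1$, so the derivative of that value is nonpositive there. If $\lambda_k>0$ is the smallest eigenvalue of $H_k$, this gives the familiar estimate (compare [9, Lemma 2.4])

$$v_k\le-(d^k)^TH_kd^k\le-\lambda_k\|d^k\|^2. \tag{2.5}$$

Put $\gamma_0=1-\sigma$ and $\gamma_i=1$ for $i\in I$.

**Lemma 2.1** *If a step $s\in(0,1]$ fails test $i\in I^0$, then some point $\xi$ of the segment $[x^k,x^k+sd^k]$ satisfies*

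$$\|\nabla f_i(\xi)-\nabla f_i(x^k)\|>\gamma_ic_i^k\lambda_k\|d^k\|. \tag{2.6}$$

**Proof:** We omit the index $k$. By the mean value theorem, $f_i(x+sd)-f_i(x)=s\nabla f_i(\xi)^Td$ for some $\xi$ in the segment. Failure of the test gives

$$\nabla f_i(\xi)^Td>\begin{cases}\sigma\nabla f_0(x)^Td&\text{if } i=0,\\ -f_i(x)/s\ \ge\ -f_i(x)&\text{if } i\in I.\end{cases}$$

Subtract $\nabla f_i(x)^Td$, and use the $i$th constraint of (2.1) and then (2.5). In both cases,

$$\big(\nabla f_i(\xi)-\nabla f_i(x)\big)^Td>-\gamma_ic_iv\ge\gamma_ic_i\lambda\|d\|^2 .$$

The Cauchy-Schwarz inequality yields (2.6). Q.E.D.

**Proposition 2.1** *If $d^k=0$, then Algorithm 1 stops and $x^k$ is an FJ point. If $d^k\neq0$, then Step 3 ends after finitely many trials.*

**Proof:** If $d^k=0$, then (2.5) and the first constraint of (2.1) give $v_k=0$, and (2.4) implies (1.2). If $d^k\ne0$, continuity of the gradients at $x^k$ rules out (2.6) for all small $s$. Q.E.D.

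## 3. Global convergence

We use the assumptions of [2].

(A1) $0<\liminf_{k\to\infty}c_i^k\le\limsup_{k\to\infty}c_i^k<\infty$ for each $i\in I^0$.

(A2) There is a constant $C_1$ with $\|H_k\|\le C_1$ for all $k$.

(A3) There is a constant $C_2>0$ with $\lambda_k\ge C_2$ for all $k$.

As the weights are positive, (A1) provides constants with $0<\underline c\le c_i^k\le\bar c$ for all $i$ and $k$.

**Theorem 3.1** *Under (A1)-(A3), Algorithm 1 either stops at an FJ point of (1.1) or generates an infinite sequence all of whose accumulation points are FJ points of (1.1).*

**Proof:** By Proposition 2.1, we need only consider an infinite sequence. Let $x^k\to x^*$ along an index set $\mathcal K$. Then $x^*\in X$. From (2.2), the first constraint of (2.1), (2.5) and $t_k\le1$,

$$f_0(x^k)-f_0(x^{k+1})\ge\sigma\underline c\,C_2\,t_k\|d^k\|^2\ge\sigma\underline c\,C_2\|x^{k+1}-x^k\|^2 .$$

Thus, along the entire sequence,

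$$f_0(x^k)\downarrow f_0(x^*)\qquad\text{and}\qquad\|x^{k+1}-x^k\|\to0. \tag{3.1}$$

If $t_k=1$, then $d^k=x^{k+1}-x^k$, and we put $\xi^k=x^k$. If $t_k<1$, the step $t_k/\rho$ was rejected, and we let $\xi^k$ be the point given by Lemma 2.1. In either case $\|\xi^k-x^k\|\le\|x^{k+1}-x^k\|/\rho$ and

$$\|d^k\|\le\|x^{k+1}-x^k\|+\frac{\max_{i\in I^0}\|\nabla f_i(\xi^k)-\nabla f_i(x^k)\|}{(1-\sigma)\,\underline c\,C_2}. \tag{3.2}$$

Along $\mathcal K$, both $x^k$ and $\xi^k$ tend to $x^*$. Hence $d^k\to0$ along $\mathcal K$, and so does $v_k$, because $\nabla f_0(x^k)^Td^k\le c_0^kv_k\le0$.

By (2.4), $1/\bar c\le\sum_{i\in I^0}u_i^k\le1/\underline c$. So a subsequence of $\{u^k\}_{k\in\mathcal K}$ has a nonzero limit $(\tau,u)\ge0$. Since $H_k$ and $c_i^k$ are bounded, the first and third lines of (2.4) become (1.2) at $x^*$ in the limit. Q.E.D.

## 4. Second-order conditions and convergence of the entire sequence

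In this section we make the following assumption.

(A4) The gradients $\nabla f_i$ $(i\in I^0)$ are locally Lipschitz.

By Rademacher's theorem, a locally Lipschitz map $F:\Re^n\to\Re^n$ is differentiable on a set $D_F$ whose complement has measure zero. Its generalized Jacobian $\partial F(z)$ is the convex hull of all limits of $\nabla F(y)$ as $y\to z$ within $D_F$ [4].

For an FJ point $z$ and $(\tau,u)\in M(z)$, put

$$FJ(x,\tau,u)=\tau f_0(x)+\sum_{i\in I}u_if_i(x),\qquad F_{\tau,u}(x)=\nabla_xFJ(x,\tau,u).$$

Define the cones

$$\begin{aligned}G_2(z,\tau,u)=\{d\mid{}&\nabla f_i(z)^Td\le0\ \text{ for } i\in\{0\}\cup I(z),\\ &\tau\nabla f_0(z)^Td=0,\ \ \nabla f_i(z)^Td=0\ \text{ for } i\in\operatorname{supp}(u)\},\\ G_1(z,\tau,u)=\{d\in{}&G_2(z,\tau,u)\mid\nabla f_0(z)^Td=0\}.\end{aligned}$$

**Definition 4.1** Let $j\in\{1,2\}$. A multiplier $(\tau,u)\in M(z)$ has *property $(S_j)$* if $d^TVd>0$ for all $V\in\partial F_{\tau,u}(z)$ and all nonzero $d\in G_j(z,\tau,u)$.

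The strong second-order sufficiency conditions FJ1-SSOSC and FJ2-SSOSC of [2] require every multiplier in $M(z)$ to have property $(S_1)$ and $(S_2)$, respectively. We shall need only one such multiplier.

Second-order conditions in terms of generalized Hessians go back to Hiriart-Urruty, Strodiot and Nguyen [6]; for sufficient conditions see also [5, 7, 15]. The proofs in [2] combine a second-order mean value theorem with Carathéodory's theorem. We replace both by the next lemma. Its Fubini argument is the one Clarke uses for his mean value theorem [4, Proposition 2.6.5].

**Lemma 4.1** *Let $\varphi:\Re^n\to\Re$ have a locally Lipschitz gradient $F$ with $F(z)=0$. Let $d$ be a unit vector with $d^TVd>0$ for all $V\in\partial F(z)$. Then there is $\delta>0$ such that $\varphi(z+se)>\varphi(z)$ whenever $0<s<\delta$, $\|e\|=1$ and $\|e-d\|<\delta$.*

**Proof:** There are $\alpha,\delta>0$ such that

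$$e^T\nabla F(y)e\ge\alpha\qquad\text{for } y\in D_F,\ \ \|y-z\|<2\delta,\ \ \|e-d\|<\delta .$$

Otherwise, since $\nabla F$ is bounded near $z$, a limit of Jacobians would give $V\in\partial F(z)$ with $d^TVd\le0$.

Fix $e$ and $s$ as in the statement. By Fubini's theorem, almost every $y$ with $\|y-z\|<\delta$ has $y+te\in D_F$ for almost all $t\in[0,s]$. For such $y$, the Lipschitz function $t\mapsto e^TF(y+te)$ has derivative at least $\alpha$ almost everywhere on $[0,s]$. Therefore

$$e^T\big(F(y+se)-F(y)\big)\ge\alpha s .$$

Letting $y\to z$ gives $\frac{d}{ds}\varphi(z+se)\ge\alpha s>0$ for $0<s<\delta$, which proves the lemma. Q.E.D.

The next two theorems contain Theorems 4.1 and 4.2 of [2]. In [2] the first is stated only for FJ points $y$, and its proof follows a convergent sequence of their multipliers. Stating it for all feasible $y$ removes that step and allows a common proof, by the standard argument with normalized displacements.

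**Theorem 4.1** *Assume (A4), and let $z$ be an FJ point with a multiplier that has property $(S_1)$. Then $f_0(y)\ne f_0(z)$ for every $y\in X\setminus\{z\}$ sufficiently close to $z$.*

**Theorem 4.2** *Assume (A4), and let $z$ be an FJ point with a multiplier that has property $(S_2)$. Then $z$ is a strict local minimum of (1.1).*

**Proof of Theorems 4.1 and 4.2:** Let $(\tau,u)$ be the given multiplier and let $\varphi=FJ(\cdot,\tau,u)$. If either conclusion fails, there are points $y^l=z+s_le^l\in X$ with

$$0<s_l\to0,\qquad\|e^l\|=1,\qquad e^l\to d,\qquad f_0(y^l)\le f_0(z).$$

In the case of Theorem 4.1, moreover, $f_0(y^l)=f_0(z)$.

For $i\in\{0\}\cup I(z)$ we have $f_i(y^l)\le f_i(z)$, and hence $\nabla f_i(z)^Td\le0$. Since $\operatorname{supp}(u)\subseteq I(z)$, it follows that $\varphi(y^l)\le\varphi(z)$ and that every term in

$$\tau\nabla f_0(z)^Td+\sum_{i\in I}u_i\nabla f_i(z)^Td=0$$

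is nonpositive, and therefore zero. Thus $d\in G_2(z,\tau,u)$. In the case of Theorem 4.1 we also have $\nabla f_0(z)^Td=0$, so $d\in G_1(z,\tau,u)$. In both cases Lemma 4.1 applies and gives $\varphi(y^l)>\varphi(z)$ for large $l$, a contradiction. Q.E.D.

The proof of the following corollary uses the argument of Moré and Sorensen [11, Lemma 4.10]. It does not require the iterates to be bounded in advance.

**Corollary 4.1** *Assume (A1)-(A4), and let $x^*$ be an accumulation point of the sequence generated by Algorithm 1. If some multiplier in $M(x^*)$ has property $(S_1)$, then $x^k\to x^*$. If it has property $(S_2)$, then in addition $x^*$ is a strict local minimum of (1.1).*

**Proof:** By (3.1), every accumulation point is feasible and has objective value $f_0(x^*)$. By Theorem 4.1, for each sufficiently small $\varepsilon>0$ the compact shell $\{y\mid\varepsilon\le\|y-x^*\|\le2\varepsilon\}$ contains no accumulation point. So for all large $k$ the iterate $x^k$ lies outside the shell and, by (3.1), $\|x^{k+1}-x^k\|<\varepsilon$. One of these iterates satisfies $\|x^k-x^*\|<\varepsilon$. All later ones then do so, because no step can cross the shell. Hence $x^k\to x^*$.

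The last assertion follows from $G_1\subseteq G_2$ and Theorem 4.2. Q.E.D.

## 5. Unit steps

We now strengthen (A4) as follows.

(A5) For each $i\in I^0$, the gradient $\nabla f_i$ is Lipschitz on $\Re^n$ with constant $L_i>0$.

**Theorem 5.1** *Assume (A3) and (A5). At any iteration with $c_i^k\ge L_i/(\gamma_iC_2)$, the unit step passes test $i$. In particular, if*

$$\liminf_{k\to\infty}c_i^k\ge\frac{2L_i}{\gamma_iC_2}\qquad\text{for all } i\in I^0, \tag{5.1}$$

*then $t_k=1$ for all sufficiently large $k$.*

**Proof:** If $s=1$ fails test $i$, then Lemma 2.1 gives

$$\gamma_ic_i^kC_2\|d^k\|<L_i\|\xi-x^k\|\le L_i\|d^k\|,$$

so $c_i^k<L_i/(\gamma_iC_2)$. Under (5.1), this is impossible for large $k$. Q.E.D.

**Remark 5.1** Condition (5.1) is the hypothesis of [2, Theorem 5.1], where unit steps are asserted for every $k\ge1$. That conclusion has to be restricted to large $k$ unless the first weights are also controlled. For example, take $n=m=1$, $f_0(x)=x^2/2$, $f_1\equiv-1$, $x^1=1$, $H_1=1$, $c_0^1=1/4$ and $c_1^1=1/100$. Then $d^1=-4$, and the unit step increases $f_0$, whatever weights are used afterwards. If the bounds in (5.1) are imposed on every $c_i^k$, Theorem 5.1 does give $t_k=1$ for every $k$, and half of those bounds suffices.

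**Remark 5.2** Algorithm 2 of [2] uses no line search. When the unit step is rejected, it doubles weights, including those of the failed tests, and solves (2.1) again. It never decreases a weight. Under (A2), (A3) and (A5), Theorem 5.1 allows only finitely many rejections in the whole run. Thus (A1) holds, the accepted iterations form a run of Algorithm 1, and Theorem 3.1 and Corollary 4.1 apply.
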